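\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{thm}[propo]{Theorem}

\def\reals{\mathbb{R}}
\def\prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ind{\mathbb{I}}
\def\eps{\varepsilon}
\def\Cov{\mathcal{N}}
\def\Pack{\mathcal{P}}
\def\Var{\mathsf{Var}}
\def\vol{\mathrm{vol}}
\def\sT{{\sf T}}

\title{Metric entropy for low-dimensional sets: Removing the ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic varieties, ranges of polynomial maps and sets of low-rank tensors meet a generic affine plane in a controlled number of connected components. Since the work of Vitushkin, this property has been used to bound covering numbers, and the resulting bounds deteriorate with the ambient dimension $N$. For a $k$-dimensional set in the unit ball whose generic sections have at most $K$ components, Zhang and Kileel obtained the bound $2K(2kN^{3/2}/\eps)^k$. They conjectured that a factor $N^k$ is unavoidable, and asked whether algebraic sets behave better. In this paper, we prove the bound $K(100/\eps)^k$ for all such sets. It is optimal up to the constant $100$, disproves the conjecture, and answers the question. We also prove Vitushkin's entropy inequality, for arbitrary compact sets, with coefficients that do not depend on the dimension. For general norms, we show that the worst-case dependence on $N$ is exactly of order $N^{k/2}$. The proofs treat the set as the latent space of a tall random lifting and apply a new counting inequality to the lifted set.
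\end{abstract}

\section{Introduction}
Many models for high-dimensional data are low-dimensional subsets of a large Euclidean space. The cost of estimating, sketching or compressing the elements of such a set is governed by its covering number, the number of balls of radius $\eps$ needed to cover it. When the set is a Lipschitz image of a bounded parameter domain, this number is easy to estimate. Often no such parametrization is available. For example, a tensor of rank two and norm one may have arbitrarily large factors \citep{dSL}.

A classical alternative is to slice the set by affine planes and count connected components \citep{Vit,Iva,YC}. For sets defined by polynomials, these counts depend only on the degrees and the number of variables, and are insensitive to coefficients, curvature and singularities. The drawback is a constant that grows with the ambient dimension $N$. The argument in \citet{YC} gives a constant of order $\exp(\Theta(N\log N))$; see \citet[Remark 3.3]{BL}.

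\citet{ZK} reduced this loss substantially. They call a set $(K,k)$-regular if generic planes of codimension at most $k$ meet it in at most $K$ components, and generic planes of larger codimension miss it. Their Theorem 2.6 states that a regular set $V\subset[-1,1]^N$ has Euclidean covering number
\begin{equation}\label{eq:ZK}
\Cov(V,\eps)\le 2K\Big(\frac{2kN^{3/2}}{\eps}\Big)^k .
\end{equation}
They observe that $N^{3/2}$ becomes $N$ for covers by $\ell_\infty$ balls, and they expect this remaining power to be necessary. Their Conjecture 2.8 asserts that some $(K,k)$-regular subset of the Euclidean unit ball has covering number $\Omega(N^k)$. They also ask whether the dependence on $N$ can be improved for varieties and semialgebraic sets when $k\ll N$. Both problems are instances of the following question:
\begin{quote}
\emph{(*) Once the dimension of a set and the number of components of its sections are known, how much can the ambient dimension add to its covering number?}
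\end{quote}

Our approach to (*) resembles an idea of \citet{JM}. They study features $x=\varphi(Wz)$ generated from a latent vector $z$ by a tall matrix $W$. A perturbation of $x$ pulls back to a perturbation of $z$ that is smaller by a factor of order $\sigma_{\min}(W)$, so a sufficiently expansive lifting makes an adversary harmless. In their work the lifting is part of the data model. Here we introduce one as a tool. We regard $V$ as the latent space, lift it by a very tall random matrix, and search in $V$ for a component of a section while changing few signs of the lifted point. Expansion guarantees that the search stays close to where it began. The search itself is combinatorial and never sees $N$.

\subsection{Summary of contributions}
\begin{itemize}
\item We prove that the part of a $(K,k)$-regular set inside a unit ball has covering number at most $K(100/\eps)^k$ (Theorem~\ref{thm:regular}). This is optimal up to the constant $100$. It disproves the conjecture of Zhang and Kileel and answers their question for all regular sets at once.
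\item We bound the covering number of any compact set by its Vitushkin variations, with explicit coefficients that are independent of $N$ (Theorem~\ref{thm:vit}).
\item For an arbitrary norm on $\reals^N$, we show that a factor of order $N^{k/2}$ suffices, and that it is necessary for $\ell_\infty$ (Theorem~\ref{thm:norm}). Hence the $\ell_\infty$ version of the conjecture also fails, and the correct exponent is half the predicted one.
\item For the range of a polynomial map of degree $D$ in $k$ variables, we obtain the bound $(200D/\eps)^k$, which is again optimal up to the constant (Corollary~\ref{coro:poly}). This applies to low-rank tensors with no condition on their factors.
\end{itemize}

\subsection{Related work}
Multidimensional variations were introduced by \citet{Vit} and developed by \citet{Iva} and \citet{YC}. A basic step in this theory is that a component of a section either stays in a given region or can be cut by one more hyperplane. Similar steps appear in \citet{War} and \citet{ZK}, and we use one too. What is new here is the way the outcomes of successive cuts are counted.

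Covering numbers of algebraic sets can also be derived from volumes of tubular neighborhoods \citep{Won,Lot,BL}. As \citet[Table 1]{ZK} record, the bounds obtained in this way also lose a factor $N^{O(k)}$. \citet{LL} recently extended tube estimates to Pfaffian sets. To our knowledge, \eqref{eq:ZK} is the best previous bound for regular sets.

The fact that signs of random linear forms encode distances is standard \citep{GW,PV}. Among bounds for sets of sign vectors, the closest in spirit is the packing lemma of \citet{Hau}, which is independent of the length of the vectors. It involves the VC dimension, which in our setting can be as large as $\log_2K$ even when $k=0$, so it does not directly give a bound linear in $K$. Our tree argument is related to the random sampling method of \citet{CS}, with signed weights in place of probabilities. The weights come from a discrete version of the classical construction of cutoff functions by repeated averaging \citep[Theorem 1.3.5]{Hor}.

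\section{Problem Formulation}
This section defines the two descriptions of a set by its sections that we will use, and then introduces the lifting.
\smallskip

\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $[d]=\{1,\dots,d\}$. The volume of the unit ball of $\reals^j$ is $\omega_j=\pi^{j/2}/\Gamma(j/2+1)$. The covering number $\Cov(A,\eps)$ is the least number of closed $\eps$-balls with centers in $A$ that cover $A$. The packing number $\Pack(A,\eps)$ is the largest size of a subset of $A$ with pairwise distances greater than $\eps$. A maximal such subset gives a cover, so $\Cov(A,\eps)\le\Pack(A,\eps)$. We let $b_0(A)$ be the number of connected components of $A$, and $b_0(A;U)$ the number of those that are contained in $U$. Logarithms are natural, and empty products equal one.

\subsection{Regular sets and variations}
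For $0\le j\le N$, let $\mu_j$ be the measure on affine planes of codimension $j$ in $\reals^N$ that is invariant under rigid motions. We normalize it so that the planes meeting a $j$-dimensional unit cube have measure one. In particular, $\mu_0$ is a unit mass on $\reals^N$ itself.

Following \citet{ZK}, for $0\le k\le N$ a set $V\subset\reals^N$ is \emph{$(K,k)$-regular} if
\begin{itemize}
\item for $j\le k$ and $\mu_j$-almost every $L$, the set $V\cap L$ has at most $K$ path components;
\item for $k<j\le N$ and $\mu_j$-almost every $L$, the set $V\cap L$ is empty.
\end{itemize}
The first condition implies $b_0(V\cap L)\le K$, which is all that our upper bounds need. We do not assume that $V$ is bounded, closed or measurable.

For a compact set $V$, the \emph{$j$-th Vitushkin variation} \citep[Chapter 3]{YC} is
\[
\Var_j(V)=\int b_0(V\cap L)\,d\mu_j(L).
\]
Thus $\Var_0(V)=b_0(V)$, and the variations of a convex body are its intrinsic volumes.

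\subsection{Background on random liftings}
A \emph{lifting} of a topological space $V$ is a continuous map $x:V\to\reals^d$. Given a lifting, define
\[
s(z,z')=\#\{i\in[d]: x_i(z)x_i(z')<0\},\qquad
V_I=\{z\in V: x_i(z)=0\text{ for all }i\in I\},
\]
for $z,z'\in V$ and $I\subset[d]$. Note that $V_\emptyset=V$.

Let $f$ be a random affine function on $\reals^N$, and let $f_1,f_2,\dots$ be independent copies of it. They define the lifting
\begin{equation}\label{eq:lift}
x(z)=(f_1(z),\dots,f_d(z))=Wz+b,\qquad W\in\reals^{d\times N},\ b\in\reals^d .
\end{equation}
Put $\rho(z,z')=\prob(f(z)f(z')<0)$. The activation in \citet{JM} has derivative bounded below, whereas we retain only signs. The following standard facts take the place of their condition on $\sigma_{\min}(W)$.

\begin{lemma}\label{lem:lift}
(a) Almost surely, $s(z,z')/d\to\rho(z,z')$ as $d\to\infty$, uniformly in $z,z'\in\reals^N$.

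(b) Let $f(z)=w^\sT z+Rg$, with $(w,g)$ standard Gaussian in $\reals^{N+1}$. If $\|z\|\le R$ and $\|z'\|\le 3R/2$, then $\rho(z,z')\ge\|z-z'\|/(9R)$.
\end{lemma}

The proof is in Section~\ref{pf:lift}. The speed of convergence in (a) depends on $N$. This will cost nothing, because we are free to send $d$ to infinity.

\section{Main results}
We begin with a deterministic inequality that holds for every lifting, and then apply it to two distributions of $f$.

\subsection{A counting inequality for liftings}
Suppose that one cannot get from $z_0$ to the outside of $U$ without changing many signs. The next result says that $U$ must then contain many components of the sections $V_I$, in a weighted sense.

\begin{propo}\label{prop:count}
Let $x:V\to\reals^d$ be a lifting such that every $x(z)$ has at most $k$ zero coordinates. Let $a_1,\dots,a_k$ be positive integers, and let $z_0\in U\subset V$ satisfy
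\[
s(z_0,z)>a_1+\dots+a_k\qquad\text{for all }z\in V\setminus U .
\]
Then
\begin{equation}\label{eq:count}
\sum_{I\subset[d],\ |I|\le k}\frac{2^{|I|}}{a_1\cdots a_{|I|}}\;b_0(V_I;U)\ \ge\ 1 .
\end{equation}
\end{propo}

Section~\ref{pf:count} contains the proof. It follows a walk that starts at $z_0$ and tries to leave $U$. Whenever a new coordinate vanishes, the walk branches: either it keeps that coordinate at zero from then on, or it ignores it. We put signed weights on the resulting binary tree. The weights of the leaves sum to one, and every leaf at which the walk has escaped has weight zero. Each remaining leaf supplies a component in \eqref{eq:count}.

Summing \eqref{eq:count} over the points of a packing, and letting the lifting \eqref{eq:lift} become infinitely tall, gives the following corollary. Write $H_i=\{z: f_i(z)=0\}$.

\begin{coro}\label{coro:limit}
Let $V\subset\reals^N$, and let $A\subset V$ be a finite set with pairwise distances greater than $\eps$. Suppose that, for some $\kappa>0$,
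\begin{itemize}
\item[(i)] $\rho(z,z')\ge\kappa\eps/2$ whenever $z\in A$, $z'\in\reals^N$ and $\|z-z'\|=\eps/2$;
\item[(ii)] $V\cap H_1\cap\dots\cap H_{k+1}$ is almost surely empty;
\item[(iii)] for $0\le j\le k$, the number $b_0(V\cap H_1\cap\dots\cap H_j)$ is almost surely bounded by a measurable function $\beta_j(f_1,\dots,f_j)\ge0$ with mean $K_j$.
\end{itemize}
Then, for all $\delta_1,\dots,\delta_k>0$ with $\delta_1+\dots+\delta_k\le\eps/2$,
\[
|A|\le\sum_{j=0}^k\frac{2^jK_j}{j!\,\kappa^j\,\delta_1\cdots\delta_j}.
\]
\end{coro}

We prove the corollary in Section~\ref{pf:limit}.

\subsection{Covering numbers of regular sets}
The Gaussian lifting answers (*) for the Euclidean norm.

\begin{thm}\label{thm:regular}
Let $V\subset\reals^N$ be $(K,k)$-regular. For all $0<\eps\le R$,
\[
\Cov(V\cap B_R,\eps)\ \le\ \Pack(V\cap B_R,\eps)\ \le\ K\Big(\frac{100R}{\eps}\Big)^k .
\]
\end{thm}

The proof is in Section~\ref{pf:regular}.

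Let us spell out the consequence for Conjecture 2.8 of \citet{ZK}. Any set of $K$ points is regular, so the content of the conjecture is that the factor $N^k$ is needed in addition to the factor $K$ in \eqref{eq:ZK}. Theorem~\ref{thm:regular} shows that $\Cov(V,\eps)/K$ is bounded by a function of $k$ and $\eps$ alone for regular sets in the unit ball. The conjecture therefore fails for every $k\ge1$, even if $K$ is allowed to grow with $N$. The factor $k^k$ in \eqref{eq:ZK} is also unnecessary.
\medskip

\noindent{\bf Example.} In $\reals^k\times\reals^K$, let $V$ be the union of the $K$ discs $\{(u,e_i/\sqrt2):\|u\|\le1/\sqrt2\}$, where $e_1,\dots,e_K$ is the standard basis. Each disc is convex and $k$-dimensional, so $V$ is a $(K,k)$-regular subset of $B_1$. Distinct discs are at distance one. For $\eps<1/2$, a ball of radius $\eps$ meets at most one disc, and comparing $k$-dimensional volumes gives
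\[
\Cov(V,\eps)\ge K\big(\sqrt2\,\eps\big)^{-k}.
\]
Thus Theorem~\ref{thm:regular} is optimal simultaneously in $K$, $k$ and $\eps$, up to the constant $100$.

\subsection{Covering numbers of arbitrary compact sets}
The classical entropy inequality states that $\Cov(V,\eps)\le C(N)\sum_j\Var_j(V)\eps^{-j}$ \citep[Theorem 3.5]{YC}. Our next theorem removes $N$ from its coefficients.

\begin{thm}\label{thm:vit}
Let $V\subset\reals^N$ be compact. Suppose that $k=N$, or that $k<N$ and $\Var_{k+1}(V)=0$. For all $\eps>0$ and $\delta_1,\dots,\delta_k>0$ with $\delta_1+\dots+\delta_k\le\eps/2$,
\begin{equation}\label{eq:vit}
\Pack(V,\eps)\le\sum_{j=0}^k\frac{\omega_j\Var_j(V)}{\delta_1\cdots\delta_j}.
\end{equation}
In particular, every compact $V\subset\reals^N$ satisfies
\begin{equation}\label{eq:universal}
\Pack(V,\eps)\le\Var_0(V)+\sum_{j=1}^N\big(16\pi\log^2(j+1)\big)^j\,\frac{\Var_j(V)}{\omega_j\,\eps^j}.
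\end{equation}
\end{thm}

See Section~\ref{pf:vit} for the proof.

In any inequality of this form, the coefficient of $\Var_j(V)\eps^{-j}$ must be at least $1/\omega_j$, as one sees by taking a $j$-dimensional cube and letting $\eps\to0$. The $j$-th root of each coefficient in \eqref{eq:universal} is therefore optimal up to a factor $O(\log^2(j+1))$. The choice $\delta_i=\eps/(2k)$ in \eqref{eq:vit} removes this logarithm from the leading term, since $\omega_k(2k)^k\le(4\pi e)^k/\omega_k$.

\subsection{Does the ambient dimension disappear in every norm?}
Since \citet{ZK} motivate their conjecture by covers with $\ell_\infty$ balls, one may ask whether it holds in that metric. Here the ambient dimension does matter, but with a smaller exponent. For a norm $X$ on $\reals^N$, let $B_X$ be its unit ball and $\Cov_X$ its covering number.

\begin{thm}\label{thm:norm}
(a) For every norm $X$ on $\reals^N$, every $(K,k)$-regular $V$ and every $0<\eps\le1$,
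\[
\Cov_X(V\cap B_X,\eps)\le K\Big(\frac{100\sqrt N}{\eps}\Big)^k .
\]
(b) For all $1\le k<N$, there exist $K$ and a $(K,k)$-regular semialgebraic set $V\subset[0,1]^N$ such that, for all sufficiently small $\eps$,
\[
\Cov_{\ell_\infty}(V,\eps)\ge K\Big(\frac{\sqrt{N/k}}{12\,\eps}\Big)^k .
\]
\end{thm}

This is proved in Section~\ref{pf:norm}. For each fixed $k$, the worst-case factor is thus $\Theta(N^{k/2})$. The same holds in the setting of \eqref{eq:ZK}, where a subset of the cube is covered by Euclidean balls. There the upper bound is Theorem~\ref{thm:regular} with $R=\sqrt N$, and the lower bound follows from (b).

\section{Covering numbers of polynomial models}
We now specialize to sets described by polynomials. In each of the upper bounds below, the corresponding estimate of \citet{ZK} contains an additional term of order $k\log N$.

\begin{coro}\label{coro:poly}
Let $0<\eps\le R$, and let $k$ and $D$ be positive integers.

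(a) If $V\subset\reals^N$ has dimension at most $k$ and is the common zero set of polynomials of degree at most $D$, then
\[
\log\Cov(V\cap B_R,\eps)\le k\log(100R/\eps)+N\log(2D).
\]

(b) If $p:\reals^k\to\reals^N$ is a polynomial map of degree at most $D$, then
\[
\log\Cov\big(p(\reals^k)\cap B_R,\eps\big)\le k\log(200DR/\eps).
\]

(c) There is a polynomial map $p:\reals^k\to\reals^{2k}$ of degree $D$ with $\log\Cov(p(\reals^k)\cap B_1,\eps)\ge k\log(D/(6\eps))$ for all sufficiently small $\eps$.
\end{coro}

The proof is in Section~\ref{pf:poly}.
\medskip

\noindent{\bf Example.} The tensors in $\reals^{n_1\times\dots\times n_q}$ that are sums of $r$ rank-one tensors form the range of a polynomial map of degree $q$ in $r(n_1+\dots+n_q)$ variables. Hence the set $T$ of such tensors with Frobenius norm at most one satisfies
\[
\log\Cov(T,\eps)\le r(n_1+\dots+n_q)\log(200q/\eps),\qquad 0<\eps\le1 .
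\]
Using \eqref{eq:ZK} instead adds a term of order $\log(n_1\cdots n_q)$ for each parameter. For fixed $q$, our bound has the same form as the bound for low-rank matrices of \citet{CP}, whose proof relies on the singular value decomposition.

\section{Conclusion}
We determined the largest possible Euclidean covering number of a $(K,k)$-regular set, up to an absolute constant in the radius, and found that it does not grow with the ambient dimension. In the worst norm it grows like $N^{k/2}$. Two smaller questions are not settled here. We do not know whether the logarithms in \eqref{eq:universal} can be removed from all terms at once. The two parts of Theorem~\ref{thm:norm} also differ by a factor $(Ck)^{k/2}$, which matters when $k$ grows with $N$.

\appendix
\section{Proof of theorems and technical lemmas}

\subsection{Proof of Lemma \ref{lem:lift}}\label{pf:lift}
Identify affine functions with their coefficient vectors in $\reals^{N+1}$. Each set $\{f:f(z)f(z')<0\}$ is a union of two intersections of two halfspaces. These sets form a class of finite VC dimension, so the empirical frequencies converge to the probabilities almost surely and uniformly over the class \citep{VC}. This is (a).

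For (b), let $\alpha$ be the angle between $(z,R)$ and $(z',R)$. By rotation invariance, $\rho(z,z')=\alpha/\pi$. The line through these two points is at distance at least $R$ from the origin, so the two vectors span a parallelogram of area at least $R\|z-z'\|$. Their lengths are at most $\sqrt2R$ and $\sqrt{13}R/2$. Therefore
\[
\rho(z,z')\ge\frac{\sin\alpha}{\pi}\ge\frac{2\|z-z'\|}{\pi\sqrt{26}\,R}\ge\frac{\|z-z'\|}{9R}.
\]

\subsection{Proof of Proposition \ref{prop:count}}\label{pf:count}
Call a finite sequence $y_0,\dots,y_m$ in $V$ a \emph{chain} if $s(y_{l-1},y_l)=0$ for $1\le l\le m$. Chains will play the role of paths.

\begin{lemma}\label{lem:chain}
Any two points of a connected set $Y\subset V$ are joined by a chain in $Y$. If $y_0,\dots,y_m$ is a chain and $x_i(y_0)x_i(y_m)<0$, then $x_i(y_l)=0$ for some $l$.
\end{lemma}
\begin{proof}
Being joined by a chain in $Y$ is an equivalence relation on $Y$. Every $y$ has a neighborhood on which the nonzero coordinates of $x(y)$ keep their signs, and $s(y,y')=0$ for each $y'$ in that neighborhood. The equivalence classes are therefore open in $Y$, so there is only one. For the second claim, if $x_i$ vanishes nowhere on the chain, then it has the same sign at consecutive points, and hence at the two ends.
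\end{proof}

\noindent{\bf The tree.} Consider the pairs $(u,I)$ with $u\in V_I$ for which the component of $u$ in $V_I$ is not contained in $U$. For each such pair, use Lemma~\ref{lem:chain} to fix a chain in $V_I$ from $u$ to a point outside $U$.

We define a branching procedure that maintains disjoint sets $I,J\subset[d]$ of \emph{accepted} and \emph{rejected} indices. It runs in phases, each starting at a point $u\in V_I$. Initially $u=z_0$ and $I=J=\emptyset$. A phase proceeds as follows.
\begin{enumerate}
\item If the component of $u$ in $V_I$ is contained in $U$, halt. We call this an \emph{inner leaf}.
\item Otherwise visit, in order, the points $u=y_0,\dots,y_m$ of the chain fixed for $(u,I)$. At $y_l$, go through the indices $i\notin I\cup J$ with $x_i(y_l)=0$ in increasing order. For each one, branch into two cases:
\begin{itemize}
\item \emph{reject:} add $i$ to $J$ and continue the current phase;
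\item \emph{accept:} add $i$ to $I$, end the current phase, and start a new one at $u=y_l$.
\end{itemize}
\item If all of $y_0,\dots,y_m$ are processed without an acceptance, halt. We call this an \emph{outer leaf}.
\end{enumerate}
An acceptance preserves the condition $u\in V_I$, since $y_l$ lies in the old section and $x_i(y_l)=0$. In particular, $|I|\le k$ throughout. Each branching adds a new index to $I\cup J$, and each phase has finitely many steps. The possible runs thus form a finite binary tree.

We record two properties of the leaves. First, \emph{distinct leaves have distinct sets $I$}. Indeed, at the branching where two runs separate, one accepts an index and the other rejects it, and a rejected index is never accepted later.

Second, at an outer leaf,
\begin{equation}\label{eq:outer}
|J|>\sum_{i=1}^k(a_i-1).
\end{equation}
To see this, note that the points visited in all phases of the run form a chain from $z_0$ to some $z\notin U$. The procedure moves on from a point only after every index vanishing there has been placed in $I\cup J$, and the last point is also fully processed. By Lemma~\ref{lem:chain}, every index counted by $s(z_0,z)$ belongs to $I\cup J$. Hence $|I|+|J|>a_1+\dots+a_k$, and \eqref{eq:outer} follows from $|I|\le k$.
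\medskip

\noindent{\bf The weights.} Let $\xi_1,\dots,\xi_k$ be independent, with $\xi_i$ uniform on $\{0,\dots,a_i-1\}$, and set
\[
\psi(t)=\prob(\xi_1+\dots+\xi_k\ge t),\qquad t\in\mathbb{Z}.
\]
Then $\psi(0)=1$, and $\psi(t)=0$ for $t>\sum_i(a_i-1)$. For a function $h$ on $\mathbb{Z}$, write $\Delta h(t)=h(t)-h(t+1)$. If $u_i$ is the probability mass function of $\xi_i$ and $\chi(t)=\ind(t\le0)$, then $\psi=\chi*u_1*\dots*u_k$. Consequently, for $j\le k$,
\[
\Delta^j\psi=\chi*(\Delta u_1)*\dots*(\Delta u_j)*u_{j+1}*\dots*u_k .
\]
Since $\|\chi\|_{\ell_\infty}=\|u_i\|_{\ell_1}=1$ and $\|\Delta u_i\|_{\ell_1}=2/a_i$, this gives
\begin{equation}\label{eq:weight}
|\Delta^j\psi(t)|\le\frac{2^j}{a_1\cdots a_j}\qquad\text{for all }t .
\end{equation}

Give a node of the tree with current sets $(I,J)$ the weight $\Delta^{|I|}\psi(|J|)$. The identity
\[
\Delta^j\psi(t)=\Delta^{j+1}\psi(t)+\Delta^j\psi(t+1)
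\]
says that the weight of a branching node is the sum of the weights of its two children. The root has weight $\psi(0)=1$, so the weights of the leaves sum to one.

By \eqref{eq:outer}, at an outer leaf $\psi$ vanishes at every $t\ge|J|$, so the leaf has weight zero. Together with \eqref{eq:weight}, this yields
\[
1\le\sum_{\text{inner leaves}}\frac{2^{|I|}}{a_1\cdots a_{|I|}}.
\]
The sets $I$ in this sum are distinct, and each satisfies $b_0(V_I;U)\ge1$. This proves \eqref{eq:count}.

\subsection{Proof of Corollary \ref{coro:limit}}\label{pf:limit}
We may assume that every $K_j$ is finite. Fix $\lambda\in(0,1)$, use the lifting \eqref{eq:lift}, and put $a_i=\lfloor\lambda\kappa\delta_id\rfloor$. These integers are positive for large $d$.

There are countably many finite sets of indices. Hence, almost surely, (ii) and (iii) hold for all subfamilies of $f_1,f_2,\dots$ of the relevant sizes. In particular, for every $d$ and $z\in V$, the vector $x(z)$ has at most $k$ zero coordinates.

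By (i) and Lemma~\ref{lem:lift}(a), almost surely, for all large $d$,
\begin{equation}\label{eq:expand}
s(z,z')>\lambda\kappa\eps d/2\ge a_1+\dots+a_k
\end{equation}
whenever $z\in A$ and $\|z'-z\|=\eps/2$. An affine function is monotone along a ray, so moving $z'$ away from $z$ along a ray cannot decrease $s(z,z')$. Thus \eqref{eq:expand} holds whenever $z\in A$ and $\|z'-z\|\ge\eps/2$.

We can now apply Proposition~\ref{prop:count} at each $z\in A$, with $U_z=\{z'\in V:\|z'-z\|<\eps/2\}$. These sets are disjoint, so $\sum_{z\in A}b_0(V_I;U_z)\le b_0(V_I)$. Summing \eqref{eq:count} over $A$ shows that almost surely, for all large $d$,
\[
|A|\le\sum_{j=0}^k\frac{2^j}{a_1\cdots a_j}\sum_{I\subset[d],\ |I|=j}\beta_j\big((f_i)_{i\in I}\big).
\]
Take the lower limit in $d$ and then expectations. Fatou's lemma gives
\[
|A|\le\liminf_{d\to\infty}\sum_{j=0}^k\frac{2^j\binom dj K_j}{a_1\cdots a_j}
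=\sum_{j=0}^k\frac{2^jK_j}{j!\,(\lambda\kappa)^j\,\delta_1\cdots\delta_j}.
\]
It remains to let $\lambda\to1$.

\subsection{Proof of Theorem \ref{thm:regular}}\label{pf:regular}
Let $A\subset V\cap B_R$ have pairwise distances greater than $\eps$, and let $f$ be the Gaussian affine function of Lemma~\ref{lem:lift}(b). Since $\eps\le R$, condition (i) of Corollary~\ref{coro:limit} holds with $\kappa=1/(9R)$.

For $1\le j\le N$, the normal space of $H_1\cap\dots\cap H_j$ is a uniformly distributed $j$-dimensional subspace. Given the normals $w_1,\dots,w_j$, the offset of the plane is a nondegenerate Gaussian vector in that subspace. The law of the plane is therefore absolutely continuous with respect to $\mu_j$. Moreover, $H_1\cap\dots\cap H_{N+1}$ is almost surely empty. Regularity now gives (ii), and (iii) with $\beta_j\equiv K$.

If $k=0$, the corollary gives $|A|\le K$. Otherwise take $\delta_i=\eps/(2k)$ to obtain
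\[
|A|\le K\sum_{j=0}^k\frac{k^j}{j!}\Big(\frac{36R}{\eps}\Big)^j\le K\Big(\frac{36eR}{\eps}\Big)^k .
\]
The theorem follows because $36e<100$.

\subsection{Proof of Theorem \ref{thm:vit}}\label{pf:vit}
Choose $R$ so that $B_R$ contains the $\eps$-neighborhood of $V$. Let $f(z)=\theta^\sT z-t$, where $\theta$ is uniform on the unit sphere and $t$ is independent and uniform on $[-R,R]$. For $z,z'\in B_R$,
\[
\rho(z,z')=\frac{\E|\theta^\sT(z-z')|}{2R}=\kappa\|z-z'\|,\qquad\kappa=\frac{\E|\theta^\sT e_1|}{2R}.
\]
So condition (i) of Corollary~\ref{coro:limit} holds for every packing $A\subset V$.

We next compute the mean number of components. Let $\nu$ be the measure on hyperplanes obtained by replacing the law of $t$ with the measure $dt/(2R)$ on all of $\reals$. This only adds hyperplanes that miss $V$, and $\nu$ is invariant under rigid motions. For $1\le j\le N$, the image of $\nu^{\otimes j}$ under intersection is an invariant measure on planes of codimension $j$, finite on the planes that meet any given ball. By uniqueness of the invariant measure, it equals $c_j\mu_j$ for a constant $c_j$. Hence
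\[
\E\, b_0(V\cap H_1\cap\dots\cap H_j)=c_j\Var_j(V).
\]
To find $c_j$, consider the unit cube $Q$ spanned by $e_1,\dots,e_j$. Given the normals $\theta_1,\dots,\theta_j$, the offsets $(t_1,\dots,t_j)$ for which the plane meets $Q$ form a parallelepiped of volume $|\det(\theta_i^\sT e_l)_{i,l\le j}|$. Thus $c_j=(2R)^{-j}\,\E|\det(\theta_i^\sT e_l)_{i,l\le j}|$.

A standard Gaussian vector is a uniform direction multiplied by an independent length. If $G$ is a $j\times j$ standard Gaussian matrix, the mean length therefore cancels in the ratio
\[
\frac{c_j}{\kappa^j}=\frac{\E|\det G|}{(\E|G_{11}|)^j}
=\frac{2^{j/2}\,\Gamma(\frac{j+1}2)/\sqrt\pi}{(2/\pi)^{j/2}}=\frac{j!\,\omega_j}{2^j}.
\]
Here we used that $|\det G|$ is a product of independent chi variables with $1,\dots,j$ degrees of freedom, and then the duplication formula $\sqrt\pi\, j!=2^j\Gamma(\frac{j+1}2)\Gamma(\frac j2+1)$.

Condition (iii) thus holds with $K_j=\kappa^jj!\,\omega_j2^{-j}\Var_j(V)$, including for $j=0$. Condition (ii) follows from the same computation when $\Var_{k+1}(V)=0$, and is automatic when $k=N$. Corollary~\ref{coro:limit} now gives \eqref{eq:vit}.

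For \eqref{eq:universal}, take $k=N$ and $\delta_i=\eps/(8i\log^2(i+1))$. This choice is admissible, because
\[
\sum_{i\ge1}\frac1{i\log^2(i+1)}\le\frac1{\log^22}+\frac1{2\log^23}+\int_2^\infty\frac{dt}{t\log^2t}<4 .
\]
We have $1/(\delta_1\cdots\delta_j)\le j!\,(8\log^2(j+1)/\eps)^j$. The claim follows from
\[
j!\,\omega_j^2=(2\pi)^j\frac{\Gamma(\frac{j+1}2)}{\sqrt\pi\,\Gamma(\frac j2+1)}=(2\pi)^j\cdot\frac1\pi\int_0^\pi\sin^jt\,dt\le(2\pi)^j .
\]

\subsection{Proof of Theorem \ref{thm:norm}}\label{pf:norm}
By the theorem of \citet{John}, after a linear change of variables we have $B_1\subset B_X\subset B_{\sqrt N}$. Invertible linear maps preserve null sets of planes, and hence regularity. Every Euclidean $\eps$-ball lies in the $X$-ball with the same center and radius, so
\[
\Cov_X(V\cap B_X,\eps)\le\Pack(V\cap B_X,\eps)\le\Pack(V\cap B_{\sqrt N},\eps).
\]
Part (a) now follows from Theorem~\ref{thm:regular}.

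For (b), divide $[0,1]^N$ into cubes of side $h$, where $1/h$ is a large integer. Let $V$ be the union of all $k$-dimensional faces of these cubes. We claim that for small $h$, the set $V$ is $(K,k)$-regular with
\[
K=\Big\lfloor2^{1+k/2}\tbinom Nk^{1/2}h^{k-N}\Big\rfloor .
\]
Let $L$ be a generic plane of codimension $j$, and put $P=L\cap[0,1]^N$. If $j>k$, then $L$ misses $V$. If $j<k$, the grid induces a polytopal subdivision of the convex set $P$, and $V\cap L$ is its $(k-j)$-skeleton. Since $k-j\ge1$, this skeleton is path connected or empty.

Now let $j=k$, and write $L=\{z:Mz=c\}$, where $M\in\reals^{k\times N}$ has orthonormal rows. For a $k$-subset $S\subset[N]$, let $M_S$ be the corresponding square submatrix, which is invertible for generic $L$. Let $P_S$ be the projection of $P$ onto the coordinates outside $S$. This projection is injective on $L$. The points of $L$ on faces with free coordinates $S$ therefore correspond bijectively to the points of $P_S\cap h\mathbb{Z}^{N-k}$. We have
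\[
h^{N-k}\,\#(P_S\cap h\mathbb{Z}^{N-k})\le\vol\big(P_S+[0,h]^{N-k}\big)\le\vol(P_S)+O_N(h).
\]
The error is uniform in $L$, by Steiner's formula for convex subsets of the unit cube.

Complementary minors of an orthogonal matrix agree in absolute value, so $\vol(P_S)=|\det M_S|\,\vol_{N-k}(P)$. By \citet{Ball}, every central section of a unit cube of codimension $k$ has volume at most $2^{k/2}$. By the Brunn--Minkowski inequality, parallel sections are no larger. Finally, $\sum_S(\det M_S)^2=1$ by the Cauchy--Binet formula, so $\sum_S|\det M_S|\le\binom Nk^{1/2}$. Combining these facts,
\[
\#(V\cap L)\le h^{k-N}\Big(2^{k/2}\tbinom Nk^{1/2}+O_N(h)\Big),
\]
which proves the claim.

The grid has at least $\binom Nkh^{-N}$ faces of dimension $k$. In each of them take the concentric $k$-cube of side $h/2$. These smaller cubes are at $\ell_\infty$-distance at least $h/4$ from one another. For $\eps<h/8$, an $\ell_\infty$ ball of radius $\eps$ meets at most one of them, in a set of $k$-volume at most $(2\eps)^k$. Hence
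\[
\Cov_{\ell_\infty}(V,\eps)\ge\binom Nk\frac{h^{k-N}}{(4\eps)^k}\ge\frac{K\binom Nk^{1/2}}{2^{1+k/2}(4\eps)^k}\ge K\Big(\frac{\sqrt{N/k}}{12\,\eps}\Big)^k,
\]
where the last step uses $\binom Nk\ge(N/k)^k$ and $8\sqrt2<12$.

\subsection{Proof of Corollary \ref{coro:poly}}\label{pf:poly}
By \citet{Mil}, the common zero set in $\reals^m$ of polynomials of degree at most $D$ has at most $D(2D-1)^{m-1}\le(2D)^m$ connected components. These components are semialgebraic, hence path connected. In addition, a semialgebraic set of dimension at most $k$ misses almost every plane of codimension greater than $k$, because its projection onto the normal space is a null set.

In (a), every affine section of $V$ is defined by polynomials of degree at most $D$. So $V$ is $((2D)^N,\min(k,N))$-regular. In (b), the section $p(\reals^k)\cap L$ is the continuous image of $p^{-1}(L)$, which is defined by polynomials of degree at most $D$ in $k$ variables. So $p(\reals^k)$ is $((2D)^k,\min(k,N))$-regular. Both bounds follow from Theorem~\ref{thm:regular}.

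For (c), let $T_D$ be the Chebyshev polynomial of degree $D$, and define
\[
p(t)=(2k)^{-1/2}\big(T_D(t_1),\dots,T_D(t_k),t_1,\dots,t_k\big).
\]
This map is injective and sends $[-1,1]^k$ into $B_1$. There are $D$ disjoint closed intervals in $[-1,1]$ that $T_D$ maps onto $[-1/2,1/2]$. The images under $p$ of their products are $D^k$ disjoint compact sets. Each projects, in the first $k$ coordinates, onto a cube of side $(2k)^{-1/2}$. For small $\eps$, a ball of radius $\eps$ meets at most one of these sets. Using $\omega_k\le(2\pi e/k)^{k/2}$, we conclude that
\[
\Cov\big(p(\reals^k)\cap B_1,\eps\big)\ge\frac{D^k(2k)^{-k/2}}{\omega_k\eps^k}\ge\Big(\frac{D}{\sqrt{4\pi e}\,\eps}\Big)^k\ge\Big(\frac D{6\eps}\Big)^k .
\]

\end{document}
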